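\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\Large\bf Bounds of arbitrary relative precision for the phylogenetic scan test in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the p-value of PhyloScan, a test that maximizes sums of independent chi-square statistics over triplets of consecutive nodes in a tree. Tang, Ma and Nicolae bounded this p-value with relative error $O(1/w)$ at observed value $w$, with a constant depending on the tree. We show that this rate is exact for their bound and improve on it in two ways. First, we give explicit bounds with relative error $O(\sqrt w e^{-w/2})$ uniformly over binary trees. Second, for every tree with $n$ internal nodes, every $w$ and every $\epsilon$, we construct deterministic upper and lower bounds with relative error $\epsilon$, using $n$ times a polynomial in $w+\log(n/\epsilon)$ operations. The second result holds for chains of any fixed length. It rests on a bounded holomorphic extension of the conditional acceptance probabilities, which is insensitive to the depth and the degrees of the tree.
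\end{abstract}

\section{Introduction}
Microbiome studies record the abundances of many taxa that are related through a phylogenetic tree. Differences between groups of subjects often extend along a lineage, so a test can gain power by pooling neighboring nodes. The PhyloScan test of \citet{TMN} adds up the node statistics on each chain of three nodes and rejects when the largest sum is large. Its p-value is the probability of a union of overlapping events. Theorem 2 of that paper shows that a refined Bonferroni bound approximates it with relative error $O(e^{-w/6})+O(w^{-1})$. This decay is slow, since $w$ grows only as the logarithm of the reciprocal p-value. The constants and the admissible range of $w$ also depend on the tree.

Two lines of work suggest how to do better. The first counts clusters of exceedances. For moving sums in a sequence it yields product-type bounds [\citet{Janson}, \citet{GN}] and Poisson approximations with error rates [\citet{AGG}, \citet{FS}]. The second integrates out the variables one at a time [\citet{Hayter}]. For the longest path in a graph of bounded treewidth, \citet{Ando19,Ando26} obtained in this way exact polynomial-time algorithms for standard exponential and standard uniform weights, and a scheme with cost polynomial in $1/\epsilon$ for general uniform weights. \citet{NW} represented such recursions on trees by orthogonal series with stochastic updates, and proved an inverse polynomial rate of convergence. These results do not give a cost polynomial in $\log(1/\epsilon)$ for PhyloScan. Neither does importance sampling [\citet{NP}], whose cost is of order $\epsilon^{-2}$.

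We develop both lines on the tree. Counting clusters gives explicit bounds with exponentially small relative error, which on a binary tree need at most ten low dimensional integrals. Our main result, Theorem \ref{main}, goes beyond any fixed rate. It brackets the p-value to relative error $\epsilon$, on an arbitrary tree, at a cost per node that is polynomial in $w+\log(n/\epsilon)$. The obstacles are that the $\chi^2_1$ density is singular and that the recursion multiplies a large number of functions, which could destroy both smoothness and numerical stability. We overcome them with a complex contour along which the $\chi^2_1$ density has absolute mass at most one, and with a norm in which errors only add up.

Section \ref{s2} recalls the existing bound and determines its exact rate. Section \ref{s3} derives the explicit bounds. Section \ref{s4} constructs the bounds of arbitrary precision. Section \ref{s5} compares the guarantees on the American Gut example, and Section \ref{s6} discusses their scope. Proofs are collected in the appendix.

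\section{The PhyloScan p-value}\label{s2}
Let $\mathcal I$ be the set of internal nodes of a rooted tree, with root $\Omega$. The leaves play no role, so ``node'' and ``child'' always refer to members of $\mathcal I$. Write $R(A)$ for the parent of $A$, $\mathcal C(A)$ for its set of children, and $\mathcal I_A$ for $A$ together with its descendants. Let $f_j$ and $F_j$ be the density and distribution function of $\chi^2_j$.

Fix $k\ge2$. A \emph{chain} consists of a node and its $k-1$ nearest ancestors, and a \emph{triplet} is a chain with $k=3$. List the chains as $\mathcal B_1,\dots,\mathcal B_b$ and assume $b\ge1$. We delete the nodes that lie in no chain. What remains is still a tree with root $\Omega$, and we put $n=|\mathcal I|$. As in \citet{TMN}, the node statistics $Z_A$ follow their limiting null distribution, under which they are independent $\chi^2_1$ variables. The p-value at $w>0$ is
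\[
P_0=P\Big(\bigcup_{i=1}^bB_i\Big),\qquad B_i=\Big\{\sum_{A\in\mathcal B_i}Z_A>w\Big\}.
\]
For triplets, integration by parts gives
\begin{equation}\label{q}
q:=P(B_i)=1-F_1(w)+2wf_1(w)\le2(w+1)f_1(w).
\end{equation}

The bound of \citet{TMN}, for $k=3$, starts from a partition $\mathcal M$ of $\mathcal I$ into subsets of triplets. Let $M$ be the event that the sum over some block exceeds $w$. Let $B_{\mathcal N_i}$ be the union of the $B_j$ with $j<i$ and $|\mathcal B_i\cap\mathcal B_j|=2$. Then
\[
P_0\le P_U=P(M)+\sum_{i=1}^bP(B_i\cap B_{\mathcal N_i}^c\cap M^c).
\]
In their estimate of the relative error, the term of order $1/w$ is proportional to the number $\xi_2$ of pairs of triplets outside $\mathcal M$ that share exactly one node. No sharper analysis can remove this term.

\begin{thm}\label{sharp}
If $\xi_2>0$, there is a constant $c>0$ depending on the tree such that $(P_U-P_0)/P_U\ge c/w$ for all $w\ge12$.
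\end{thm}

The proof is in Appendix A1. The loss occurs when one large node statistic makes two triplets significant and $P_U$ counts both.

\section{Explicit bounds from clusters}\label{s3}
\subsection{Formulation for connected windows}
The double counting disappears if each cluster of overlapping significant triplets is counted once. This device works in greater generality. In this subsection only, let the $Z_A$ be any independent real variables, and let the \emph{windows} $\mathcal B_i$ be any nonempty connected sets of nodes. Let $B_i$ be an increasing event determined by $(Z_A:A\in\mathcal B_i)$, with $0<P(B_i)<1$. We call $\mathcal B_i$ \emph{significant} when $B_i$ occurs. Its \emph{top} is its node nearest to the root.

Let $E_A$ be the event that some window with top $A$ is significant. Let $Q_A$ be the event that no window containing both $A$ and $R(A)$ is significant, with $Q_\Omega$ the sure event. Then $E_A\cap Q_A$ says that a cluster has its top at $A$. Define
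\[
c_A=P(E_A\cap Q_A),\qquad\lambda=\sum_Ac_A,\qquad P_-=1-\prod_A(1-c_A).
\]
Let $S_A$ be the union of the windows containing $A$. Let $\mathcal K_A$ index the windows that meet $S_A$ and have their top outside $\mathcal I_A$. Choose $\theta$ and define $P_+$ by
\[
0<\theta\le\min_A\prod_{i\in\mathcal K_A}\big(1-P(B_i)\big),\qquad P_+=\min\{1,\lambda,P_-/\theta\}.
\]

\begin{thm}\label{cluster}
For every tree and every such family of windows,
\[
1-e^{-\lambda}\le P_-\le P_0\le P_+,\qquad\frac{P_+-P_-}{P_+}\le\min\Big\{1-\theta,\frac{P_+}2\Big\}.
\]
For the triplet statistic on a tree with at most $d$ children per node, one may take $\theta=(1-q)^{2d^2+d+1}$. In particular, for every binary tree and every $w>0$,
\begin{equation}\label{rate}
\frac{P_+-P_-}{P_+}\le11q\le\frac{22(w+1)}{\sqrt{2\pi w}}\,e^{-w/2}.
\end{equation}
\end{thm}

The proof is in Appendix A2. The inequality $P_0\le\lambda$ belongs to the family of improved Bonferroni bounds of \citet{Hunter} and \citet{Dohmen}. The product bounds carry to trees the combination of declumping and correlation inequalities that \citet{Janson} used for sequences. For bounded $d$, the order $O(q)$ can also be reached by applying the Chen--Stein method [\citet{AGG}] to the events $E_A\cap Q_A$. The bounds $1-e^{-\lambda}\le P_0\le\lambda$, however, need no restriction on degrees or window sizes.

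\subsection{Evaluation for triplets}
Put $d_A=|\mathcal C(A)|$ and $J_j(s,u)=\int_0^sf_1(t)F_1(u-t)^j\,dt$. Let $\iota_A$ be $1$ if $A$ has a grandparent and $0$ otherwise. For $A\ne\Omega$, condition on $Z_{R(A)}=y$ and $Z_A=z$, and write $s=w-y-z$. The identity $c_A=P(Q_A)-P(Q_A\cap E_A^c)$ becomes
\[
c_A=\iint_{y,z,s>0}f_1(y)f_1(z)F_1(s)^{\iota_A}\Big[F_1(s)^{d_A}-\prod_{C\in\mathcal C(A)}J_{d_C}(s,w-z)\Big]dy\,dz.
\]
Every child of the root lies in a triplet and so has a child. Hence
\[
c_\Omega=1-\int_0^wf_1(z)\prod_{C\in\mathcal C(\Omega)}J_{d_C}(w-z,w-z)\,dz.
\]
In a binary tree, only seven multisets $\{d_C:C\in\mathcal C(A)\}$ give $c_A\neq0$. Treating the root and its children separately, we need at most ten integrals of dimension at most two once the $J_j$ are tabulated. The two-sided bound of \citet{TMN} uses integrals of dimension up to three.

\section{Bounds of arbitrary precision}\label{s4}
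\subsection{Overview}
We return to $\chi^2_1$ statistics and chains of a fixed length $k$. For a small $\delta>0$, let $\varphi(z)=f_1(z+\delta)$. This shift moves the singularity of the density off the positive half-line. Let
\[
\Delta=\{x\in[0,\infty)^k:x_1+\dots+x_k=w\}.
\]
At a given node, $x_1,\dots,x_{k-1}$ record the statistics of its nearest ancestors, oldest first, and $x_k$ is the largest value that its own statistic may take. If it takes the value $z$, its children receive the state
\[
\sigma(x,z)=(x_2,\dots,x_{k-1},\,z,\,x_1+x_k-z).
\]
Starting from the bottom of the tree, with empty products equal to $1$, define
\begin{equation}\label{rec}
(Tg)(x)=\int_0^{x_k}\varphi(z)\,g(\sigma(x,z))\,dz,\qquad h_A=T\Big(\prod_{C\in\mathcal C(A)}h_C\Big).
\end{equation}
We call the functions $h_A$, and their products over sets of siblings, \emph{messages}. On $\Delta$ they take values in $[0,1]$.

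Put $x^*=(0,\dots,0,w)$. Unwinding (\ref{rec}) shows that $h_\Omega(x^*)$ is the integral of $\prod_A\varphi(z_A)$ over the nonnegative vectors whose chain sums are all at most $w$. The recursion also constrains the shorter paths from the root, but these constraints are redundant because each such path lies in a chain. Since $0\le\varphi\le f_1$ and $\int_0^\infty\varphi=1-F_1(\delta)$,
\begin{equation}\label{shift}
0\le1-P_0-h_\Omega(x^*)\le1-(1-F_1(\delta))^n\le n\sqrt\delta.
\end{equation}

The recursion is an instance of the standard sum-product scheme. What makes it efficient here is the following property. Let $\Gamma=\{z\in\mathbb C:|\im z|\le\re z\}$ and
\[
G=\Big\{u\in\Gamma^k:\sum_j|\im u_j|\le1\Big\},\qquad G_\delta=\Big\{u+v:u\in G,\ \sum_j|v_j|\le\frac\delta2\Big\}.
\]

\begin{thm}\label{holo}
If $0<\delta\le n^{-2}$, every message extends holomorphically to a neighborhood of $G_\delta$ in $\mathbb C^k$ and has modulus at most $2$ on $G_\delta$.
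\end{thm}

The proof is in Appendix A3. Neither the set $G$ nor the constant $2$ depends on the tree or on $w$.

\subsection{Bounding the union probability}
Theorem \ref{holo} allows one small space of piecewise polynomials to represent all messages. We refine the mesh geometrically toward the boundary, as in the $hp$ finite element method [\citet{GB}]. Given $\epsilon\in(0,1)$, the construction is as follows.

\begin{enumerate}
\item[(a)] Set $\tau=\epsilon e^{-w/2}/2$ and $\delta=\tau^2/(4n^2)$. If $w<\delta$, return $\hat P=1$.

\item[(b)] Set $r(t)=\max\{\delta,\min(t,1)\}/(4k)$ and $\gamma=w/\lceil4kw/\delta\rceil$. Define $0=t_0<\dots<t_m=w$ by
\[
t_{i+1}=\min\{w,\ t_i+\gamma\lfloor r(t_i)/\gamma\rfloor\}.
\]
A \emph{cell} is a set $\Delta\cap\prod_{j=1}^k[t_{i_j},t_{i_j+1}]$ of positive volume. Volume on $\Delta$ is measured in the coordinates $x_1,\dots,x_{k-1}$.

\item[(c)] Let $p$ be the least positive integer with $48n^2K\eta\le\tau$, where
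\[
\eta=2^{1-p},\qquad K=2\sqrt{(k-1)!}\,\Big(\frac{8p^2}{\gamma f_1(w+1)}\Big)^{(k-1)/2}.
\]
On $[t_i,t_{i+1})$, let $\tilde\varphi$ be the degree $p$ Taylor polynomial of $\varphi$ at $t_i$, divided by $1+\eta$. Let $\tilde T$ be $T$ with $\tilde\varphi$ in place of $\varphi$.

\item[(d)] Let $V$ be the space of functions that are polynomials of total degree at most $p$ on each cell. Let $\Pi$ be the orthogonal projection onto $V$ for the norm
\[
\|g\|^2=\int_\Delta g(x)^2\prod_{j=1}^{k-1}\tilde\varphi(x_j)\,dx_1\cdots dx_{k-1}.
\]

\item[(e)] Visit the nodes, children before parents. At node $A$, start from $\hat g=1$, update $\hat g\leftarrow\Pi(\hat g\hat h_C)$ for each child $C$, and set $\hat h_A=\Pi\tilde T\hat g$. Finally, return $\hat P=1-\hat h_\Omega(x^*)$.
\end{enumerate}

An \emph{operation} below is an arithmetic operation, comparison, integer part, square root or exponential of real numbers.

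\begin{thm}\label{main}
Fix $k\ge2$. For every tree, every $w>0$ and every $\epsilon\in(0,1)$, the numbers $\hat P_\pm=\hat P\pm\tau$ satisfy
\[
\hat P_-\le P_0\le\hat P_+,\qquad\frac{\hat P_+-\hat P_-}{P_0}\le\epsilon.
\]
With $L=w+\log(2n/\epsilon)$, they are computed in $O(nL^{4k-4})$ operations, after a preparation of $L^{O(1)}$ operations that does not involve the shape of the tree. The implied constants depend only on $k$.
\end{thm}

The proof is in Appendix A4. For triplets, and for any fixed $a>0$, the relative error $e^{-aw}$ is thus attained on all trees with $O(n(w+\log n)^8)$ operations after the preparation. The relative error $e^{-w^2}$ takes $O(n(w^2+\log n)^8)$.

\section{Comparison on the American Gut example}\label{s5}
\citet{TMN} analyzed the American Gut data on a binary tree with $100$ taxa. Their published figures are enough to compare the guarantees. At the critical value $w=16.579$ they report $P_U=0.05$ with error at most $2.43\times10^{-3}$, a relative width of $4.9\%$. The right side of (\ref{rate}) is below $0.96\%$ at this $w$, and it would be the same for a binary tree of any size.

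The gain is larger in the tail. Their four smallest values of $P_U$ lie between $6.85\times10^{-5}$ and $1.07\times10^{-4}$, each with relative width about $1.7\%$. Theorem \ref{cluster} gives $P_+\le\lambda\le-\log(1-P_U)$. The relative width of $[P_-,P_+]$ is therefore below $5.4\times10^{-5}$ in all four cases, which is more than $300$ times smaller.

\section{Discussion}\label{s6}
The relative error of order $1/w$ is a feature of one particular Bonferroni bound. Theorem \ref{cluster} replaces it by an exponential rate with formulas simple enough for routine use. Theorem \ref{main} shows that on any tree the cost per node grows only polynomially with the number of correct digits. The latter is an operation count in exact arithmetic; we have neither optimized its exponent nor implemented it.

Like the theorem they improve, our results concern the limiting null distribution, and they do not address the finite-sample error of the node p-values. Theorem \ref{cluster} allows windows of several sizes with separate thresholds. It would be useful to extend Theorem \ref{main} to that setting, where the messages are no longer given by a single analytic function.

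\appendix
\section*{Appendix}
\subsection*{A1. Proof of Theorem \ref{sharp}}
We have $P_U=E(N)$, where
\[
N=\mathbf 1_M+\sum_i\mathbf 1_{B_i\cap B_{\mathcal N_i}^c\cap M^c}.
\]
Considering the first $B_i$ that occurs shows that $N\ge1$ on $\bigcup_iB_i$. Outside this union $N=0$. Hence $P_U-P_0\ge P(N\ge2)$.

Take $\mathcal B_i,\mathcal B_j\notin\mathcal M$ sharing exactly one node $A$. They do not both contain a parent of $A$, so $A$ is the top of one of them. Say $\mathcal B_i=\{A,C,C'\}$, with $C$ a child and $C'$ a grandchild of $A$. Write $\mathcal B_j=\{A,D,D'\}$. Here $(D,D')$ is (parent, grandparent), (parent, child) or (child, grandchild), according as $A$ is the bottom, middle or top of $\mathcal B_j$. In each case none of $\{A,C,D'\}$, $\{A,C',D\}$ and $\{A,C',D'\}$ is a triplet.

Assign the target value $w-2.5$ to $A$, the value $1$ to $C$ and $D$, the value $2$ to $C'$ and $D'$, and $0$ to all other nodes. Suppose that every statistic is within $0.1$ of its target. For $w\ge12$, a set of at most three nodes then has sum above $w$ exactly when it contains $A$ and its other targets add up to at least $3$. So $\mathcal B_i$ and $\mathcal B_j$ are the only significant triplets, and no smaller set has sum above $w$. It follows that $M$ fails and $N=2$.

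Since $f_1$ is decreasing, this event has probability at least $c'f_1(w)$, where $c'>0$ depends only on $n$. By (\ref{q}), $P_U\le2bq\le4b(w+1)f_1(w)$. Dividing proves the theorem. \qed

\subsection*{A2. Proof of Theorem \ref{cluster}}
We use the inequality of \citet{Harris}: two decreasing events in finitely many independent real variables are nonnegatively correlated.

Order the nodes so that parents precede children. Call a window \emph{earlier} than $A$ if its top precedes $A$, and let $H_A$ be the event that no earlier window is significant. Harris's inequality gives $P(H_A)>0$. With $\rho_A=P(E_A\mid H_A)$,
\begin{equation}\label{haz}
P_0=\sum_AP(E_A\cap H_A)=1-\prod_A(1-\rho_A).
\end{equation}
Every window containing $A$ and $R(A)$ is earlier than $A$. Thus $H_A\subset Q_A$, and $P_0\le\lambda$. We claim that
\begin{equation}\label{sand}
\theta\rho_A\le c_A\le\rho_A.
\end{equation}

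An earlier window has its top outside $\mathcal I_A$. Being connected, it either contains both $A$ and $R(A)$ or avoids $\mathcal I_A$. Hence $H_A=Q_A\cap D_A$, where $D_A$ is decreasing and determined by the variables outside $\mathcal I_A$. Condition on the variables in $\mathcal I_A$. This determines $E_A$ and leaves $P(D_A)$ unchanged, while $Q_A$ and $D_A$ are decreasing in the remaining variables. Harris's inequality gives
\[
P(E_A\cap H_A)\ge P(E_A\cap Q_A)P(D_A)\ge c_AP(H_A),
\]
which is the right inequality in (\ref{sand}).

Next let $H_A'$ be the event that no earlier window disjoint from $S_A$ is significant. It is independent of $E_A\cap Q_A$, so $P(E_A\cap H_A)\le c_AP(H_A')$. All other earlier windows are indexed by $\mathcal K_A$, so Harris's inequality gives $P(H_A)\ge\theta P(H_A')$. This proves the left inequality.

By (\ref{haz}) and (\ref{sand}), $1-e^{-\lambda}\le P_-\le P_0$. The function $\Phi(t)=1-\prod_A(1-t\rho_A)$ is concave on $[0,1]$ and vanishes at $0$. Therefore
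\[
P_-\ge\Phi(\theta)\ge\theta\Phi(1)=\theta P_0,
\]
and $P_0\le P_+$ follows. The two estimates of the relative width come from $P_-\ge\theta P_+$ and $P_-\ge1-e^{-P_+}\ge P_+-P_+^2/2$.

For triplets, a window indexed by $\mathcal K_A$ contains the parent or the grandparent of $A$. At most $d^2+d+1$ triplets contain the grandparent. Any other such window has the parent as its top, and there are at most $d^2$ of these. So $|\mathcal K_A|\le2d^2+d+1$, which is $11$ for $d=2$. Now (\ref{rate}) follows from $1-(1-q)^{11}\le11q$ and (\ref{q}). \qed

\subsection*{A3. Proof of Theorem \ref{holo}}
\emph{Extension.} With the principal square root, $\varphi$ is holomorphic on $\re z>-\delta$, and
\begin{equation}\label{mod}
|\varphi(z)|\le f_1(\re z+\delta).
\end{equation}
The set
\[
\mathcal D=\Big\{\zeta\in\mathbb C^k:\sum_j\max(-\re\zeta_j,0)<\delta\Big\}
\]
is open and convex and contains $G_\delta$. For $0\le t\le1$, the linear map $\zeta\mapsto\sigma(\zeta,t\zeta_k)$ increases neither the sum defining $\mathcal D$ nor the $\ell^1$ norm. So if $g$ is holomorphic on $\mathcal D$, then so is
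\[
(Tg)(\zeta)=\zeta_k\int_0^1\varphi(t\zeta_k)\,g(\sigma(\zeta,t\zeta_k))\,dt.
\]
By induction, all messages are holomorphic on $\mathcal D$ and real at its real points.

For fixed $\zeta\in\mathcal D$, the set $\{z:\sigma(\zeta,z)\in\mathcal D\}$ is open and convex. It lies in $\re z>-\delta$, because $z$ is a coordinate of $\sigma(\zeta,z)$. By Cauchy's theorem, $(Tg)(\zeta)$ may be computed along any path from $0$ to $\zeta_k$ in this set.

\emph{The contour.} Let $\zeta=u+v$ with $u\in G$ and $\sum_j|v_j|\le\delta/2$. Put $s=|\im u_k|\le1$ and $a=\re u_k-s\ge0$. We use the polygonal path
\[
0\ \longrightarrow\ a\ \longrightarrow\ u_k\ \longrightarrow\ u_k+v_k.
\]
On the first two segments, $z$ and $u_k-z$ lie in the convex cone $\Gamma$, and $|\im z|+|\im(u_k-z)|=s$. Hence $\sigma(u,z)\in G$, and
\[
\sigma(\zeta,z)=\sigma(u,z)+\sigma(v,0)\in G_\delta.
\]
On the third segment $z=u_k+tv_k$, and $\sigma(\zeta,z)=\sigma(u,u_k)+\sigma(v,tv_k)\in G_\delta$. Thus $g$ is evaluated only on $G_\delta$.

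\emph{The mass of the contour.} The ratio $f_1(a+t)/f_1(t)=e^{-a/2}\sqrt{t/(a+t)}$ is nondecreasing in $t>0$. So for $Z\sim\chi_1^2$, the law of $Z-a$ given $Z>a$ is stochastically at least as large as that of $Z$. In particular,
\[
F_1(a+1)-F_1(a)\le F_1(1)\big(1-F_1(a)\big).
\]
The second segment has slope $\pm1$, and $F_1(1)=0.682\ldots<1/\sqrt2$. By (\ref{mod}), the integral of $|\varphi(z)||dz|$ over the first two segments is at most
\[
F_1(a)+\sqrt2\big(F_1(a+1)-F_1(a)\big)\le1.
\]
The third segment contributes at most $(\delta/2)f_1(\delta/2)\le\sqrt\delta/2$. Consequently
\[
\sup_{G_\delta}|Tg|\le(1+\sqrt\delta/2)\sup_{G_\delta}|g|.
\]
A message involves at most $n$ applications of $T$, one for each node used. Its modulus on $G_\delta$ is therefore at most $(1+\sqrt\delta/2)^n\le e^{1/2}<2$. \qed

\subsection*{A4. Proof of Theorem \ref{main}}
Since $P_0\ge1-F_k(w)\ge1-F_2(w)=e^{-w/2}$, we have $2\tau\le\epsilon P_0$. For the bounds it is thus enough to show that $|\hat P-P_0|\le\tau$. If $w<\delta$, this holds because $1-P_0\le F_1(w)\le\sqrt\delta\le\tau$. Assume from now on that $w\ge\delta$. The norm $\|\cdot\|_\infty$ is the maximum over the closed cells, with piecewise polynomials evaluated cell by cell.

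\emph{Step 1: the size of $V$.} We have $\log(1/\delta)=O(L)$ and $\delta/(8k)\le\gamma\le\delta/(4k)$. Every mesh step has length at most $r(t_i)$, and every step but the last has length at least $r(t_i)/2$. The mesh therefore passes $\delta$ in $O(1)$ steps, grows geometrically up to $1$, and then advances by at least $1/(8k)$ per step. Hence $m=O(L)$. The definition in (c) gives $p=O(L)$, $K\ge1$ and $\eta\le1/4$.

The index of a cell satisfies $\sum_jt_{i_j}<w<\sum_jt_{i_j+1}$. So each diagonal $\{(i_1+l,\dots,i_k+l):l\in\mathbb Z\}$ contains at most one such index. There are thus at most $km^{k-1}$ cells, and $\dim V=O(L^{2k-2})$.

\emph{Step 2: approximating the messages.} Let $c$ be the lower corner of a mesh box and $x$ a point in the box. For complex $|s|\le2$, put $\zeta=c+s(x-c)$, so that $|\zeta_j-c_j|\le2r(c_j)$. If $c_j\ge\delta$, take $u_j=\zeta_j$; then $u_j\in\Gamma$ and $|\im u_j|\le1/(2k)$. If $c_j<\delta$, take $u_j=c_j$; then $|\zeta_j-u_j|\le\delta/(2k)$. This shows that $\zeta\in G_\delta$.

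Let $g$ be a message. The coefficient of $s^l$ in $g(c+s(x-c))$ is a real homogeneous polynomial of degree $l$ in $x-c$. By Theorem \ref{holo} and Cauchy's estimate, its modulus is at most $2^{1-l}$. Truncating after $l=p$ and setting $s=1$ yields a function $g^\circ\in V$ with
\begin{equation}\label{app}
\|g-g^\circ\|_\infty\le\eta.
\end{equation}

\emph{Step 3: the operator $\tilde T$.} We have $2r(t_i)\le\min(t_i+\delta,1)/4$. On the disc $|z-t_i|\le2r(t_i)$, the maximum of $|\varphi|$ is therefore at most $\sqrt{5/3}\,e^{1/4}<2$ times its minimum. By Cauchy's estimate, the Taylor polynomial differs from $\varphi$ by at most $\eta\varphi$ on $[t_i,t_{i+1}]$. Hence
\begin{equation}\label{den}
(1-2\eta)\varphi\le\tilde\varphi\le\varphi.
\end{equation}
In particular $\tilde\varphi>0$, $\int_0^w\tilde\varphi\le1$ and $\|\cdot\|\le\|\cdot\|_\infty$. For every message $g$, (\ref{app}) and (\ref{den}) give
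\begin{equation}\label{loc}
\|\Pi g-g\|\le\eta,\qquad\|\tilde Tg-Tg\|\le2\eta.
\end{equation}
For any square integrable $g$, the Cauchy--Schwarz inequality gives
\[
(\tilde Tg)(x)^2\le\int_0^{x_k}g(\sigma(x,z))^2\,\tilde\varphi(z)\,dz.
\]
The point $\sigma(x,z)\in\Delta$ is determined by $(x_2,\dots,x_{k-1},z)$. Integrate against $\prod_{j<k}\tilde\varphi(x_j)$, taking the integral over $x_1$ first. That integral is at most $1$, so
\begin{equation}\label{con}
\|\tilde Tg\|\le\|g\|.
\end{equation}

\emph{Step 4: comparing norms on $V$.} We claim that
\begin{equation}\label{inv}
\|\psi\|_\infty\le K\|\psi\|\qquad\text{for }\psi\in V.
\end{equation}
Let $|\psi|$ attain its maximum at a point $y$ of a cell $S$. Markov's inequality states that a polynomial of degree at most $p$ bounded by $1$ on $[0,1]$ has derivative bounded by $2p^2$ there. Applying it along the segments from $y$ in the convex set $S$ shows that $|\psi|\ge\|\psi\|_\infty/2$ on $y+(S-y)/(4p^2)$.

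At a vertex of $S$, at least $k-1$ coordinates are mesh points, and the coordinates add up to $w$. So all of them are multiples of $\gamma$. Thus $S$ contains a nondegenerate simplex with vertices in $\gamma\mathbb Z^{k-1}$, and its volume is at least $\gamma^{k-1}/(k-1)!$. Also $\tilde\varphi\ge f_1(w+1)/2$ by (\ref{den}). Therefore
\[
\|\psi\|^2\ge\frac{\|\psi\|_\infty^2}{4\,(k-1)!}\Big(\frac{\gamma f_1(w+1)}{8p^2}\Big)^{k-1},
\]
which is (\ref{inv}). If $h$ is a message and $\hat h\in V$ satisfies $\|\hat h-h\|\le6n\eta$, applying (\ref{inv}) to $\hat h-h^\circ$ gives
\begin{equation}\label{sup}
\|\hat h-h\|_\infty\le K(6n+1)\eta+\eta\le8nK\eta.
\end{equation}

\emph{Step 5: accumulation of errors.} Part (e) performs $2n-1$ updates, namely $n$ integrations and $n-1$ multiplications. We show by induction that a function built from $j$ updates differs from the corresponding message by at most $3j\eta$ in $\|\cdot\|$. The constant $1$ has no error.

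For an integration, $g$ and $Tg$ are both messages. Since $\Pi$ is a contraction, (\ref{loc}) and (\ref{con}) give
\begin{align*}
\|\Pi\tilde T\hat g-Tg\|&\le\|\tilde T(\hat g-g)\|+\|\tilde Tg-Tg\|+\|\Pi Tg-Tg\|\\
&\le\|\hat g-g\|+3\eta.
\end{align*}
For a multiplication, $g$, $h$ and $gh$ are messages, and
\[
\hat g\hat h-gh=(\hat g-g)h+g(\hat h-h)+(\hat g-g)(\hat h-h).
\]
By the induction hypothesis, (\ref{sup}) and the choice of $p$, the last term has norm at most $6n\eta\cdot8nK\eta\le\eta$. As $0\le g,h\le1$ on $\Delta$,
\[
\|\Pi(\hat g\hat h)-gh\|\le\|\hat g-g\|+\|\hat h-h\|+2\eta.
\]
The two factors are built from disjoint sets of updates, so the induction is complete. Applying (\ref{sup}) at the root and using (\ref{shift}), we obtain
\[
|\hat P-P_0|\le n\sqrt\delta+8nK\eta\le\tau/2+\tau/2=\tau.
\]

\emph{Step 6: the operation count.} Represent members of $V$ by their monomial coefficients on each cell. The preparation computes the matrix of $\Pi\tilde T$ on $V$ and, for each cell, the matrix of $\Pi$ on polynomials of degree at most $2p$. These are obtained by linear algebra from $L^{O(1)}$ integrals of two kinds:
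\begin{enumerate}
\item[(i)] weighted inner products of two monomials over one cell;
\item[(ii)] inner products $\langle\tilde T\psi,\psi'\rangle$, for monomials $\psi,\psi'$ supported on cells $S,S'$.
\end{enumerate}
An integral of the second kind extends over the polytope $\{(x,z):x\in S',\ 0\le z\le x_k,\ \sigma(x,z)\in S\}$. In both kinds, each argument of $\tilde\varphi$ stays in one mesh interval. Each integrand is therefore a polynomial of degree $O(p)$, on a polytope of dimension at most $k$ with $O(1)$ facets. Triangulating, mapping each simplex to the standard one and integrating monomials evaluates it exactly in $p^{O(1)}$ operations. The coefficients of $\tilde\varphi$ come from multiplying a binomial series by an exponential series. So the preparation takes $L^{O(1)}$ operations.

Afterwards, an integration is one matrix-vector product and takes $O(L^{4k-4})$ operations. A multiplication with its projection takes $O(p^{2k-2})$ operations on each of $O(L^{k-1})$ cells. Summing over the $2n-1$ updates gives $O(nL^{4k-4})$. \qed

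\end{document}
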